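# REGRET IS NOT A STATEWISE QUANTITY: LIMITS OF REGRET OPTIMIZATION UNDER SHARED REWARD AMBIGUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An actor that distrusts its critic can minimize worst-case regret at each state, as DR3O does. We ask how far such a rule can reduce the worst-case regret of the whole episode. We study finite-horizon tabular MDPs with fixed transitions, where each plausible critic evaluates the actor exactly under one plausible reward. A rule is measured by the worst ratio of its episode regret to the minimax episode regret. For twin critics, acting greedily on their average guarantees ratio $2$. We prove that statewise regret minimization has ratio exactly $2F_{H+1}$ at horizon $H$, where $F_n$ is the $n$th Fibonacci number. The best rule that sees the two critics and the stage has ratio exactly $2-2^{-H}$. Without the stage, the possible gain over $2$ is positive but doubly exponentially small. Richer critics help little. If each action distribution may depend on the entire remaining problem, and on nothing else, the best ratio for a fixed number $K$ of critics is $K-\Theta(H^{-1/2})$. For every finite-dimensional compact convex ambiguity set, this best ratio converges to one plus the set's Minkowski asymmetry, which a single fixed critic already guarantees.

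## 1 INTRODUCTION

Reinforcement learning makes a long decision problem manageable by solving it one state at a time. A critic summarizes the future, and an actor chooses among the actions currently available. For expected return under one model, this decomposition loses nothing. A robust criterion need not decompose in the same way.

Anonymous (2027) propose that an actor facing several plausible critics should minimize its worst regret, with the actor and its comparator scored by the same critic. Their method, DR3O, applies this principle separately at each state. For twin critics, it selects the critic under which the actor currently has more regret. Their guarantees concern that single decision. The selected critic can change from state to state, although only one is true throughout an episode.

A simple alternative is to trust the center of the ambiguity set. This is known to approximate minimax regret within a factor $2$ for symmetric sets and a factor $K$ for $K$ scenarios (Kasperski & Zieliński, 2006; Aissi et al., 2009; Conde, 2012). At most a constant factor is therefore available to any refinement. In a related one-stage scheduling problem, local rules recover half of the gap and reach $(K+1)/2$ (Christodoulou et al., 2010). We determine how much can be recovered over many stages.

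We work with finite tabular MDPs, fixed transitions, and a reward parameter shared by all states. The paper makes four contributions.

- **The exact cost of statewise regret.** With exact twin critics, its approximation ratio is $2F_{H+1}$. The lower bound also holds for the soft and relaxed objectives of DR3O at any fixed temperature with a uniform reference.
- **A dichotomy for actor rules.** A map from critics to action distributions, used at all stages and horizons, is either greedy for one fixed critic or has a ratio at least exponential in $H$.
- **The best use of twin critics.** The optimal ratio is exactly $2-2^{-H}$ if the rule sees the stage. Otherwise it is $2-\exp(-2^{H+O(\log H)})$. Both are achieved by giving the actor a random mixture of the two critics.
- **A barrier for every backward recursion.** Even with full knowledge of the remaining problem at each state, the gain over the guarantee of the central critic is $O(H^{-1/2})$. This rate is tight for every fixed number of critics.

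These are worst-case results. They do not contradict the propositions or experiments of Anonymous (2027), and they do not cover actors whose states are coupled through shared network parameters.

## 2 Decision model and shared uncertainty

Let $\mathcal U$ be a finite-dimensional compact convex set with more than one point. An *instance* is a finite MDP with states layered into stages $1,\dots,H$, an initial distribution, and real rewards $r_u(s,a)$ that are affine in $u\in\mathcal U$. Transitions do not depend on $u$, and an action may end the episode early.

For a randomized Markov policy $\pi$, write $Q_u^\pi$, $V_u^\pi$, and $J_u(\pi)$ for its action values, state values, and expected return. All are affine in $u$. With $J_u^\star=\max_\pi J_u(\pi)$, the *episode regret* is

$$\mathcal R(\pi)=\max_{u\in\mathcal U}\{J_u^\star-J_u(\pi)\}.\tag{1}$$

The plausible critics are the functions $Q_u^\pi$. They also model persistent fitting errors, since a critic with a fixed Bellman residual is exact for the reward plus that residual. *Twin critics* correspond to a segment $\mathcal U$, and *$K$ critics* to a simplex with $K$ vertices. A Euclidean ball gives a feature ellipsoid.

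The hard objective behind DR3O chooses the action distribution $p$ at state $s$ to minimize

$$\mathcal R_0(p)=\max_{u\in\mathcal U}\Big\{\max_aQ_u^\pi(s,a)-\mathbb E_{a\sim p}Q_u^\pi(s,a)\Big\}.\tag{2}$$

### 2.1 WHY CAN HEDGING AT EVERY STATE INCREASE REGRET?

A hedge pays under one critic and costs under the other. Opposite hedges at different states can leave only their cost.

**Example 1** (Two hedges that cancel)**.** There are two equally likely states and one stage. List payoffs under critics 1 and 2. Both states have a safe action paying $(0,0)$. The risky action pays $(1,-9)$ at one state and $(-9,1)$ at the other. Minimizing (2) selects it with probability $1/10$ at both. The resulting return is $-0.4$ under either critic, and the episode regret is $0.9$. Always acting safely returns $0$ and has regret $0.5$.

### 2.2 MODELING WHAT THE ACTOR SEES

A *rule* $\sigma$ assigns action distributions backward from the last stage and so produces a policy $\pi^\sigma$. It may be designed for the given $\mathcal U$ and $H$. We distinguish three nested classes.

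- A **forward-looking** rule sees the stage and the whole sub-MDP reachable from the current state, up to renaming states. It does not see the initial distribution or the rest of the instance.
- A **critic-based** rule sees only the stage and the *menu* $(q_a)_a$, where $q_a(u)=Q_u^{\pi^\sigma}(s,a)$.
- A **stationary** rule sees only the menu.

The *ratio* $c_H(\sigma)$ is the least $c$ such that $\mathcal R(\pi^\sigma)\le c\min_\pi\mathcal R(\pi)$ on all instances, or $\infty$ if there is none. Its infima over the three classes are $c_H^{\rm fwd}\le c_H^{\rm crit}\le c_H^{\rm stat}$.

**The central critic.** Let $\kappa$ be the least number above $1$ for which some $u^\circ\in\mathcal U$ satisfies

$$v(u):=\frac{\kappa u^\circ-u}{\kappa-1}\in\mathcal U\qquad\text{for all }u\in\mathcal U.\tag{3}$$

The number $\kappa-1$ is the Minkowski asymmetry of $\mathcal U$. Thus $\kappa=2$ for centrally symmetric sets and $\kappa=K$ for $K$ critics (Grünbaum, 1963).

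Acting greedily for $Q_{u^\circ}$ is a stationary rule, and its policy $\pi$ maximizes $J_{u^\circ}$. For any $\pi'$ and $u$, it follows that

$$J_u(\pi')-J_u(\pi)\le(\kappa-1)\big[J_{v(u)}(\pi)-J_{v(u)}(\pi')\big]\le(\kappa-1)\mathcal R(\pi').$$

This is the known midpoint argument. It gives $c_H^{\rm stat}\le\kappa$ at every horizon.

## 3 FROM STATEWISE REGRET TO EPISODE REGRET

### 3.1 HEDGING COSTS COMPOUND

A hedge at a later state lowers the value of continuing. Alternatives at an earlier state then look like larger missed opportunities, so the actor hedges more there. Each stage can add the regret under one critic to the regret under the other. Let $F_0=0$, $F_1=1$, and $F_{n+1}=F_n+F_{n-1}$.

**Proposition 1** (Exact ratio of statewise regret)**.** *Let $\sigma$ be a critic-based rule that minimizes (2).*

1. *For twin critics, $c_H(\sigma)=2F_{H+1}$.*
2. *For every $\mathcal U$, $c_H(\sigma)\ge2F_{H+1}$. For symmetric $\mathcal U$, this also holds if (2) is replaced by the canonical soft or relaxed regret of DR3O, with a fixed temperature and uniform reference.*
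3. *For a Euclidean ball of dimension at least two, minimizing (2) gives $c_H(\sigma)=\infty$ for every $H$.*

At $H=20$, the twin-critic ratio is $21{,}892$. Averaging the same critics guarantees $2$.

### 3.2 ONLY A FIXED CRITIC AVOIDS COMPOUNDING

Call a stationary rule *greedy for $u$* if, on every menu, it uses only actions that maximize $q_a(u)$. Any rule that is greedy for no $u$ accepts a combination of trades that loses under all plausible critics. Those trades can be repeated.

**Proposition 2** (Dichotomy)**.** *Fix $\mathcal U$ and one stationary rule $\sigma$ used at all horizons. Either $\sigma$ is greedy for some $u\in\mathcal U$, or there is $\beta>1$ with $c_H(\sigma)\ge\beta^H$ for all $H$.*

*If $\sigma$ is greedy for no $u$, there are also $L>0$ and instances with rewards bounded independently of $H$ on which $\min_\pi\mathcal R(\pi)\le L\beta^{-H}$, while $J_u^\star-J_u(\pi^\sigma)\ge L(1-\beta^{-H})$ for every $u$.*

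## 4 How much can any choice of Q gain?

A rule can escape Proposition 2 by adapting to the stage or the horizon. For twin critics, consider the following *random-mixture rule*. Given a continuous distribution function $p$ on $(0,\infty)$, draw $\omega\sim p$ independently at each state and maximize $\omega Q_1+Q_2$.

### 4.1 Rules that see the stage

**Proposition 3** (Optimal twin-critic ratio)**.** *For twin critics and every $H\ge1$,*

$$c_H^{\rm crit}=2-2^{-H}.$$

*The optimum is attained by the random-mixture rule that uses, at stage $t$,*

$$p_t(\theta)=\frac{(\theta-b_t)_+}{(\theta-b_t)_++(\theta^{-1}-b_t)_+},\qquad b_t=1-2^{1-t}.\tag{4}$$

*For every centrally symmetric $\mathcal U$, $2-2^{-H}\le c_H^{\rm crit}\le2$.*

The weights in (4) approach the plain average geometrically. For the lower bound, we show the same menu in two instances whose accumulated regrets call for opposite choices. Whatever the rule does, the product of its two remaining margins shrinks by a factor of at least four.

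### 4.2 Rules that do not see the stage

A stationary rule must hedge equally strongly at every stage. An instance can spend a few stages collecting the cost of these hedges and the remaining stages removing their benefit.

**Proposition 4** (A doubly exponential gap)**.** *For twin critics and $H\ge96$,*

$$2-4\cdot2^{-2^{H-32}}\ \le\ c_H^{\rm stat}\ \le\ 2-(32H)^{-2^H}.$$

*The upper bound holds for all $H\ge1$. The lower bound holds for every $\mathcal U$.*

## 5 A barrier for every backward recursion

One might respond by changing the critics. They could use clipped targets or entropy bonuses, track accumulated regret, or report the entire frontier of achievable returns. When computed by a tabular backward recursion, each of these choices still yields a forward-looking rule.

**Proposition 5** (Limit of forward-looking rules)**.** *For every $\mathcal U$, there is a constant $C_{\mathcal U}$ such that, for all $H$,*

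$$\kappa-\frac{C_{\mathcal U}}{\sqrt H}\le c_H^{\rm fwd}\le\kappa.$$

*One absolute constant works for all centrally symmetric sets. For $K$ critics,*

$$c_H^{\rm fwd}\le K-\frac{K-1}{16\sqrt H}.$$

*Hence $c_H^{\rm fwd}=K-\Theta(H^{-1/2})$ for each fixed $K\ge2$.*

The lower bound joins two subproblems under a new root. The rule has already committed to its behavior inside each, so it must answer two comparators with one mixture. If its ratio stays $\varepsilon$ below $\kappa$, a bounded potential must rise by order $\varepsilon^2$ per stage on average. The matching rule spends a bounded reserve of convexity at the same rate.

Table 1: Ratios for twin critics.

| Actor | Ratio |
|---|---|
| Statewise minimax regret | $2F_{H+1}$ |
| Greedy for the average critic | at most $2$ |
| Best stationary rule | $2-\exp(-2^{H+O(\log H)})$ |
| Best critic-based rule | $2-2^{-H}$ |
| Best forward-looking rule | $2-\Theta(H^{-1/2})$ |

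**Coordination across states.** The barrier disappears when states share information. For $K$ critics, minimizing (1) is a standard linear program over occupancy measures, which gives ratio $1$. For twins, one shared random number already helps. Draw $\omega\sim p_1$ once per episode and follow an optimal policy for $\omega r_1+r_2$. Applying Proposition 3 with $H=1$ to the menu of deterministic policies gives ratio at most $3/2$ at every horizon.

## 6 Conclusion

Under shared reward ambiguity, minimizing regret at every state can be exponentially worse for episode regret than trusting the central critic. No forward-looking rule improves on that critic's guarantee by a constant as the horizon grows. Such an improvement requires coordination across states. Two questions remain open: the exact critic-based ratio for three or more critics, and whether the rate $H^{-1/2}$ is attainable for ellipsoids.

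## REPRODUCIBILITY STATEMENT

All results are mathematical. Appendix A proves every proposition, and no step relies on numerical computation.

## AI USE STATEMENT

An AI system derived the results and wrote the text. The proofs have not been machine-checked or independently refereed.

# A Constructions and proofs

We use two classical facts. Minimum and maximum commute for a continuous function on a product of compact convex sets that is affine in each argument (Sion, 1958). A finite-dimensional compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem; Rockafellar, 1970, Section 18).

## A.1 Notation and building blocks

**Regret vectors.** For $K$ critics, identify an affine function with its values at the vertices. Regret is convex in $u$, so the maxima in (1) and (2) occur at vertices. For $\pi=\pi^\sigma$ and a comparator $\pi'$, define

$$e(s)=V^\star(s)-V^\pi(s),\qquad e(s,a)=V^\star(s)-Q^\pi(s,a),$$
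$$z(s)=V^\star(s)-V^{\pi'}(s),\qquad g(s,a)=V^\star(s)-Q^\star(s,a).$$

Here stars denote optimal values, taken separately at each vertex. These vectors are nonnegative, and

$$e(s,a)=g(s,a)+\mathbb E[e(s')\mid s,a],\qquad z(s)=\mathbb E_{\pi'}[g(s,a)+z(s')\mid s].\tag{5}$$

**Reduction to twins.** Choose an affine map from $\mathcal U$ onto $[0,1]$. Instances whose rewards depend only on this map are twin instances. Every twin lower bound therefore holds for every $\mathcal U$.

**Attainable pairs.** Fix $H$ and a forward-looking rule $\sigma$. An *$h$-tail* is an MDP on the last $h$ stages with its own initial distribution. A $0$-tail has return zero.

A pair $(e,z)$ of affine functions on $\mathcal U$ is *realized at depth $h$* if some $h$-tail, policy $\pi'$, and affine benchmark $I\ge J^\star$ satisfy

$$e=I-J(\pi^\sigma),\qquad z=I-J(\pi').$$

Both functions are then nonnegative. Write $e\in Z_h(z)$ if a positive multiple of $(e,z)$ is realized at depth $h$.

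**Lemma 1.** *The following hold at all depths up to $H$.*

(a) *Realized pairs form a convex set containing $(z,z)$ for every affine $z\ge0$. In particular, they can be scaled down, and $\{(e,z):e\in Z_h(z)\}$ is a convex cone.*

(b) *If $e\in Z_h(z)$ and $e'\in Z_h(z')$, the segment $[e,e']$ meets $Z_{h+1}(z)\cap Z_{h+1}(z')$. In particular, $Z_h(z)\subseteq Z_{h+1}(z)$.*

(c) *If $c=c_H(\sigma)<\infty$ and $e\in Z_h(z)$, then $\max_{\mathcal U}e\le c\max_{\mathcal U}z$.*

(d) *Suppose $\sigma$ is critic-based. Let $p$ be its response to a menu $(q_a)$ with $h+1$ stages left, and put $\bar q=\sum_ap_aq_a$. If $(e,z)$ is realized at depth $h$ and an action $a_0$ satisfies $q_a-q_{a_0}\le e$ for all $a$, then $(e+q_{a_0}-\bar q,\,z)$ is realized at depth $h+1$.*

*Proof.* (a) Take disjoint copies of two tails and mix their initial distributions. The rule acts as before within each copy, and all returns, including $J^\star$, mix linearly. A zero-reward tail with $I=z$ realizes $(z,z)$.

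(b) Realize both pairs at a common scale $\lambda$, with benchmarks $I$ and $I'$. Add a root whose two actions pay $-I$ and $-I'$ and enter the respective tails. The zero function is a valid benchmark. The rule's return is $-\lambda f$ for some $f\in[e,e']$, while the returns $-\lambda z$ and $-\lambda z'$ are both available. Taking the two pairs equal gives the inclusion.

(c) By (b) and scaling, assume that $(e,z)$ is realized at depth $H$. Put $d=I-J^\star$, which is continuous and nonnegative. Let $u$ be an exposed point, and let $\xi\ge0$ be affine and vanish on $\mathcal U$ only at $u$.

Consider a second instance with one decision, between terminal rewards $0$ and $y=d(u)-B\xi$. Choosing $0$ has regret $y_+\le d(u)$. If the rule chooses $y$ with probability $p_B$, its regret at any $v\ne u$ is at least $p_B(B\xi(v)-d(u))$. This is at most $c\,d(u)$, so $p_B\to0$ as $B\to\infty$. Continuity of $d$ also gives $y_+\le d+o(1)$ uniformly.

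Mix the two instances equally. The rule's regret at $u$ is $\frac12[e(u)-p_Bd(u)]$. Following $\pi'$ in the first instance and choosing $0$ in the second has regret

$$\tfrac12(z-d+y_+)\le\tfrac12\max z+o(1).$$

Hence $e(u)\le c\max z$. Straszewicz's theorem extends this bound to all of $\mathcal U$.

(d) Add a root at which $a_0$ pays $q_{a_0}-J(\pi^\sigma)$ and enters the tail. Every other action pays $q_a$ and ends the episode. The menu at this root is exactly $(q_a)$, and $q_{a_0}+e$ is a valid benchmark. The rule earns $\bar q$. Taking $a_0$ and then following $\pi'$ earns $q_{a_0}+e-z$. □

**Two moves for twin critics.** Suppose the rule chooses action 2 with probability $p$ on the menu

$$q_1=(\lambda,0),\qquad q_2=(0,\lambda\theta),\qquad\lambda,\theta>0.\tag{6}$$

If a realized pair has $e_2=\lambda\theta$, apply Lemma 1(d) with $a_0=1$. If it has $e_1=\lambda$, apply it with $a_0=2$. These moves keep $z$ fixed and replace $e$, respectively, by

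$$M^+e=\big(e_1+pe_2/\theta,\ (1-p)e_2\big),\qquad M^-e=\big(pe_1,\ e_2+(1-p)\theta e_1\big).\tag{7}$$

## A.2 Exact ratio of statewise regret

*Proof of Proposition 1.* **Upper bound for twins.** Fix $\pi'$ and $s$. Put $y=\mathbb E_{a\sim\pi'}e(s,a)$ and $m_i=\min_ae_i(s,a)\in[0,y_i]$. Let $j$ maximize $y_j-m_j$. Since the rule minimizes (2),

$$e_i(s)-m_i\le y_j-m_j\qquad(i=1,2).$$

Thus $e_j(s)\le y_j$, and the other coordinate is at most $y_1+y_2$. Equivalently, $e(s)\le A_sy$, where $A_s$ is one of

$$A^+=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad A^-=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Unrolling (5) gives

$$\mathbb Ee(s_1)\le\mathbb E_{\pi'}\sum_{t=1}^HA_{s_1}\cdots A_{s_t}\,g(s_t,a_t).$$

By induction, each column of a product of $t$ such matrices has larger entry at most $F_{t+1}$ and smaller entry at most $F_t$. Hence

$$\mathbb Ee_i(s_1)\le F_{H+1}\,\mathbb E[z_1(s_1)+z_2(s_1)]\le2F_{H+1}\mathcal R(\pi').$$

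**Lower bound.** On menu (6), objective (2) equals $\lambda\max\{p,(1-p)\theta\}$. Its unique minimizer is $p=\theta/(1+\theta)$. With this response, $M^+\to A^+$ as $\theta\to0$, and $M^-\to A^-$ as $\theta\to\infty$.

Start at depth zero from $e=z=(0,1)$ or $e=z=(1,0)$. One limiting move takes $e$ to $(1,1)$. A further $H-1$ alternating moves, ending with $A^+$, take it to $(F_{H+1},F_H)$. Adding the two pairs shows that $Z_H((1,1))$ has points with first coordinate arbitrarily close to $2F_{H+1}$. Lemma 1(c) proves the bound.

On two actions with a uniform reference and temperature $\tau$, both soft objectives lie between $\mathcal R_0-\tau\ln2$ and $\mathcal R_0$ (Anonymous, 2027, Proposition 2 and equation (24)). Their minimizers on (6) therefore tend to $\theta/(1+\theta)$ as $\lambda\to\infty$. Fix the values of $\theta$ above and multiply the starting pairs by a factor tending to infinity. All the menu scales tend to infinity, so the same lower bound follows.

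**The ball.** Take the unit ball and $n\ge3$ equally spaced unit vectors $x_j$ in a plane. Put $\alpha=\cos(\pi/n)$. Use $n$ equally likely initial states, where state $j$ offers terminal rewards $0$ and $\langle u,x_j\rangle-\alpha$.

For each $u$, at most one of these rewards is positive. Always choosing $0$ thus has regret at most $(1-\alpha)/n$. Minimizing (2) chooses the other action with probability $(1-\alpha)/2$, which has regret $\alpha(1-\alpha)/2$ at $u=0$. The ratio is at least $n\alpha/2$, which is unbounded. □

## A.3 The dichotomy

*Proof of Proposition 2.* Suppose $\sigma$ is greedy for no $u$. For each $u$, some menu and action $a_0$ then make $d=q_{a_0}-\bar q$ positive at $u$. By compactness, finitely many such functions satisfy $\min_u\max_jd_j(u)>0$. The minimax theorem gives a convex combination with $\sum_j\alpha_jd_j\ge\eta>0$ on $\mathcal U$.

Let $L$ bound all differences $|q_a-q_{a'}|$ in these menus, and put $\beta=1+\eta/L$. Start at depth zero from the constant pair $(L,L)$. Whenever a realized pair has $e\ge L$, Lemma 1(d) applies to each selected menu. Mixing the results and scaling down realizes

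$$\beta^{-1}\Big(e+\sum_j\alpha_jd_j,\ z\Big)$$

at the next depth. Its first component is again at least $L$.

At depth $H$, we obtain $e\ge L$ and $z=L\beta^{-H}$. Lemma 1(c) gives $c_H(\sigma)\ge\beta^H$. In this instance, $\mathcal R(\pi')\le L\beta^{-H}$ and $J(\pi')-J(\pi^\sigma)=e-z\ge L(1-\beta^{-H})$.

At every depth, the rule's return is a convex combination of zero and the selected functions $\bar q$. All rewards are therefore bounded by twice the largest absolute value in the selected menus. □

## A.4 The optimal twin-critic ratio

**Lemma 2.** *Consider a random-mixture rule with $p_t(1/\theta)=1-p_t(\theta)$. Suppose vectors $(1,0)=w^0\le w^1\le\dots\le w^H$ satisfy, for all $t$ and $\theta>0$,*

$$w_1^{t-1}p_t(\theta)+w_2^{t-1}(1-p_t(\theta))\theta\le\min\{w_1^t,\ w_2^t\theta\}.\tag{8}$$

*Then its ratio is at most $w_1^H+w_2^H$.*

*Proof.* Fix a state at stage $t$, and let $m$ be the coordinatewise minimum of the vectors $e(s,a)$. The Pareto-minimal boundary of their convex hull is a polygonal chain. Write its edges as $\lambda_j(1,-\theta_j)$, with $\lambda_j>0$ and $\theta_1>\theta_2>\dots>0$. Its vertices are

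$$m+\sum_{j\le i}(\lambda_j,0)+\sum_{j>i}(0,\lambda_j\theta_j).$$

Almost surely, the minimizer of $\omega e_1+e_2$ is reached by traversing exactly the edges with $\theta_j>\omega$. Therefore

$$e(s)=m+\sum_j\lambda_j\big(p_t(\theta_j),\,(1-p_t(\theta_j))\theta_j\big),$$
$$\min_aw^t\cdot e(s,a)=w^t\cdot m+\sum_j\lambda_j\min\{w_1^t,w_2^t\theta_j\}.$$

Since $m\ge0$, condition (8) gives $w^{t-1}\cdot e(s)\le\min_aw^t\cdot e(s,a)$. Unrolling (5) along any $\pi'$ yields

$$\mathbb Ee_1(s_1)\le\mathbb E_{\pi'}\sum_tw^t\cdot g(s_t,a_t)\le w^H\cdot\mathbb Ez(s_1)\le(w_1^H+w_2^H)\mathcal R(\pi').$$

The variables $\omega$ and $1/\omega$ have the same law, so the same bound holds for critic 2. □

*Proof of Proposition 3.* **Upper bound.** Take $w^t=(1,1-2^{-t})$, and abbreviate $b=b_t$ and $p=p_t(\theta)$. Condition (8) becomes

$$(1-p)(b\theta-1)\le0,\qquad p(\theta^{-1}-b)\le\frac{1-b}2.$$

The first inequality holds because $p=1$ when $b\theta\ge1$. The second is immediate unless both $\theta$ and $\theta^{-1}$ exceed $b$. In that case, with $x=\theta+\theta^{-1}\ge2$,

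$$p(\theta^{-1}-b)=\frac{1+b^2-bx}{x-2b}\le\frac{(1-b)^2}{2-2b}=\frac{1-b}2.$$

Lemma 2 gives ratio at most $2-2^{-H}$.

**Lower bound.** Fix a critic-based rule. We construct $x_h,y_h\in[0,1]$ such that

$$(1-x_h,x_h)\in Z_h((0,1)),\qquad(y_h,1-y_h)\in Z_h((1,0)),\qquad x_hy_h\le4^{-h}.$$

Start with $x_0=y_0=1$. If either number is zero, keep both unchanged. Otherwise choose $\lambda$ small enough that the two pairs, scaled by $\lambda/x_h$ and $\lambda/y_h$, are realized.

Show the same menu (6), with $\theta=1$, in both instances. The rule gives the same response $p$. Applying $M^+$ to the first pair and $M^-$ to the second gives $x_{h+1}=(1-p)x_h$ and $y_{h+1}=py_h$. The product is multiplied by $p(1-p)\le1/4$.

By symmetry, assume $x_H\le2^{-H}$. Adding the pair $((1,0),(1,0))$ gives $(2-x_H,x_H)\in Z_H((1,1))$, and Lemma 1(c) applies. The statement for symmetric sets follows from the reduction to twins and $\kappa=2$. □

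## A.5 Stationary rules

*Proof of Proposition 4.* **Upper bound.** Set $k=4(32H)^{-2^H}$. At every stage use

$$p(\theta)=1-\frac{k}{2k+\theta-1}\quad(\theta\ge1),\qquad p(1/\theta)=1-p(\theta).$$

For all $\theta$, both $(1-p)(\theta-1)$ and $p(\theta^{-1}-1)$ are at most $k$. Define

$$x_t=(k/4)^{1-2^{-t}},\qquad w^t=(1+k)^t(1,1-x_t).$$

Then $x_t=\frac12\sqrt{kx_{t-1}}$, and $x_t$ decreases from $1$ to $x_H=8Hk$.

Write $x=x_{t-1}$. The first bound in (8) follows from $p+(1-x)(1-p)\theta\le1+k$. For the second, put $S=p/\theta+(1-x)(1-p)$ and consider three cases.

- If $\theta\le1$, then $S\le1+k-x/2\le1+k-\sqrt{kx}$, since $x\ge4k$.
- If $\theta=1+\eta$ with $0<\eta\le1$, then $S\le1-\frac\eta4-\frac{kx}{2k+\eta}\le1+\frac k2-\sqrt{kx}$ by the arithmetic–geometric mean inequality.
- If $\theta>2$, then $S\le3/4\le1-\sqrt{kx}$.

Thus $S\le1+k-2x_t\le(1+k)(1-x_t)$, as required. Since $Hk\le1$, Lemma 2 bounds the ratio by

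$$(1+2Hk)(2-8Hk)\le2-4Hk\le2-(32H)^{-2^H}.$$

**Lower bound.** Fix a stationary rule with $c=c_H(\sigma)<2$. Let $p(\theta)$ be the limit inferior of its response to (6) as $\lambda\downarrow0$. Realized pairs can be scaled down freely. Hence both maps (7), with this $p(\theta)$, send the closure of $Z_h(z)$ into the closure of $Z_{h+1}(z)$. If the coordinate being moved is zero, the map does nothing and Lemma 1(b) applies instead. Lemma 1(c) remains valid on these closures.

One move from $(0,1)$ or $(1,0)$ shows that $p(\theta)/\theta\le2$ and $(1-p(\theta))\theta\le2$. For $\omega>0$, define

$$k_+(\omega)=\sup_\theta p(\theta)\Big(\frac1{\theta\omega}-1\Big),\qquad k_-(\omega)=\sup_\theta(1-p(\theta))(\theta\omega-1).$$

These functions are $2$-Lipschitz in $1/\omega$ and $\omega$, respectively, with $0\le k_+\le2/\omega$ and $0\le k_-\le2\omega$. Since $p(4)\ge1/2\ge p(1/4)$, the first diverges as $\omega\to0$ and the second as $\omega\to\infty$. They therefore share a value $k$ at some $\omega$. Exchanging the coordinates replaces $\omega$ by $1/\omega$, so assume $\omega\ge1$.

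If $k=0$, then $p(\theta)=1$ whenever $\theta\omega>1$. Applying $M^+$ to $(1,1)$ gives $c\ge1+\omega\ge2$, a contradiction. Hence $k>0$.

*Increasing the weighted regret.* Let $W(e)=e_1+\omega e_2$. The two moves change $W$ by

$$\omega e_2\,p\Big(\frac1{\theta\omega}-1\Big)\qquad\text{and}\qquad e_1(1-p)(\theta\omega-1).$$

One of $e_1$ and $\omega e_2$ is at least $W/2$, so some move multiplies $W$ by at least $1+k/3$. Doing this $H$ times from $(1,1)$ gives $c\ge(1+k/3)^H$. Since $H\ge96$ and $c<2$, we have $k\le1/32$.

*Moving the regret to critic 1.* Put $y_i=(4k)^{1-2^{-i}}$. We claim that, from any $e$, some $i$ moves produce a first coordinate of at least $e_1+(1-y_i)\omega e_2$. This is trivial for $i=0$.

For the inductive step, first apply $M^+$ with $\theta\omega=1+\eta$, where $\eta=\sqrt{ky_i}$. Then $1-p\le k/\eta$. After $i$ further moves, the first coordinate is at least

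$$e_1+\omega e_2\Big[\frac p{1+\eta}+(1-p)(1-y_i)\Big]\ge e_1+\omega e_2\Big[1-\eta-\frac{ky_i}\eta\Big].$$

The last bracket equals $1-y_{i+1}$, which proves the claim.

*Combining the moves.* Start from $(1,1)$, where $W\ge2$. Increase $W$ for $32$ stages, and apply the claim with $i=H-32$. Since $y_i\le1$,

$$c\ge2(1+32k/3)(1-y_i).$$

If $y_i\le8k$, then $8k\le1/4$ makes the right side at least $2$, a contradiction. So $y_i>8k$, which means $4k<2^{-2^i}$. It follows that $y_i<2\cdot2^{-2^i}$ and $c\ge2-4\cdot2^{-2^i}$. □

## A.6 Lower bound for forward-looking rules

*Proof of Proposition 5, lower bound.* Fix a forward-looking rule with $c=c_H(\sigma)\le\kappa$. For affine $z\ge0$, define

$$G_h(z,u)=\sup\{e(u):e\in Z_h(z)\}.$$

By Lemma 1, $G_h$ is nondecreasing in $h$, and it is superadditive and positively homogeneous in $z$. Moreover, $z(u)\le G_h(z,u)\le c\max z$.

**Step 1: one decision must answer two comparators.** Let $z,z'$ take values in $[1,2]$, and let $u=(v+v')/2$ with $v,v'\in\mathcal U$. Take $e\in Z_h(z)$ and $e'\in Z_h(z')$ that are positive at $u$. Apply Lemma 1(b) to the pairs $(e,z)/e(u)$ and $(e',z')/e'(u)$. It gives an affine $f$ with

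$$f(u)=1,\qquad f(v)\le\frac{G_{h+1}(z,v)}{e(u)},\qquad f(v')\le\frac{G_{h+1}(z',v')}{e'(u)}.$$

Since $f(v)+f(v')=2$, optimizing over $e$ and $e'$ yields

$$\frac{G_{h+1}(z,v)}{G_h(z,u)}+\frac{G_{h+1}(z',v')}{G_h(z',u)}\ge2.\tag{9}$$

**Step 2: summing along a segment.** Put $\rho_h(u)=G_h(z,u)/G_h(z',u)$. We show that, for any $u,u'\in\mathcal U$,

$$\frac1H\sum_{h=0}^{H-1}\ln\frac{\rho_h(u')}{\rho_h(u)}\le\eta_H:=\frac{28\kappa^2}{\sqrt H}.\tag{10}$$

Set $L=2\kappa\ge4$ and $n=\lceil2L\sqrt H\rceil$. Let $a_h(j)$ and $b_h(j)$ be the values of $G_h(z,\cdot)$ and $G_h(z',\cdot)$ at $u+\frac jn(u'-u)$. They lie in $[1,L]$. Each is a supremum of affine functions with values in $[0,L]$, so it changes by at most $L/n\le1/2$ between neighboring indices.

For $1\le j<n$, inequality (9) gives

$$2\le\frac{a_h(j-1)}{a_h(j)}+\frac{b_h(j+1)}{b_h(j)}+\Delta_h(j),$$

where

$$\Delta_h(j)=(a_{h+1}-a_h)(j-1)+(b_{h+1}-b_h)(j+1)\ge0.$$

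Using $x-1\le\ln x+(x-1)^2$ for $x\ge1/2$, we obtain

$$\ln\frac{a_h(j)}{a_h(j-1)}+\ln\frac{b_h(j)}{b_h(j+1)}\le\Delta_h(j)+\frac{2L^2}{n^2}.$$

Sum over $j$. The two missing end terms, $\ln[a_h(n)/a_h(n-1)]$ and $\ln[b_h(0)/b_h(1)]$, are each at most $L/n$. Hence

$$\ln\frac{\rho_h(u')}{\rho_h(u)}\le\sum_{j=1}^{n-1}\Delta_h(j)+\frac{2L^2+2L}n.$$

For each $j$, the sum of $\Delta_h(j)$ over $h$ telescopes and is at most $2L$. The left side of (10) is therefore at most

$$\frac{2Ln}H+\frac{2L^2+2L}n\le\frac{6L^2+L+1}{\sqrt H}\le\eta_H.$$

**Step 3: a dual description of $\kappa$.** Let $\mathcal F$ be the compact set of nonnegative affine functions on $\mathcal U$ with maximum $1$. A point in the affine hull of $\mathcal U$ belongs to $\mathcal U$ exactly when all these functions are nonnegative there. Thus (3) says that $\kappa f(u^\circ)\ge1$ for all $f\in\mathcal F$, and

$$\frac1\kappa=\max_{u\in\mathcal U}\min_{f\in\mathcal F}f(u).$$

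By the minimax theorem, some finite convex combination of elements of $\mathcal F$ is at most $1/\kappa$ everywhere. Multiplying it by $\kappa$ gives affine functions $f_1,\dots,f_N\ge0$ and points $u_1,\dots,u_N$ with

$$\sum_if_i\le1,\qquad\sum_if_i(u_i)=\kappa.$$

**Step 4: conclusion.** Fix $u_0\in\mathcal U$, and let $\rho_h^i$ be the ratio from Step 2 for $z=1+f_i$ and $z'=1$. Superadditivity and $G_h(1,u_i)\le c$ give

$$\rho_h^i(u_i)\ge1+\frac{f_i(u_i)}c,\qquad\sum_i\rho_h^i(u_0)\le N+1.$$

By (10) and the arithmetic–geometric mean inequality,

$$\frac1H\sum_{h=0}^{H-1}\rho_h^i(u_0)\ge\exp(-\eta_H)\Big(1+\frac{f_i(u_i)}c\Big).$$

Summing over $i$ yields $N+1\ge\exp(-\eta_H)(N+\kappa/c)$. Hence

$$c\ge\frac{\kappa}{1+(N+1)(\exp(\eta_H)-1)}=\kappa-O(H^{-1/2}).$$

The constant depends only on $\mathcal U$. For symmetric sets, the reduction to twins lets us use the constant of a segment. □

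## A.7 A matching forward-looking rule

*Proof of Proposition 5, upper bounds.* Section 2.2 gives the bound $\kappa$. For $K$ critics, set

$$\varepsilon=\frac1{15\sqrt H},\qquad\mu_h=\frac25-\frac h{10H},\qquad\psi(x)=3x^2-2x^3-1.$$

For a probability vector $w\in\mathbb R^K$ and $0\le h\le H$, define

$$T_h(w)_i=\exp\big\{\mu_h(\|w\|_2^2-1)+\varepsilon\psi(w_i)\big\}.$$

**Step 1: two inequalities.** For all probability vectors $v,w$, we claim that, coordinatewise,

$$T_h(w)\ge w,\qquad T_{h+1}(v)\ge\exp\{2\mu_h\,w\cdot(v-w)\}\,T_h(w).\tag{11}$$

We have $1-\|w\|_2^2\le2(1-w_i)$ and $\psi(w_i)\ge-\frac32(1-w_i)$. Thus $T_h(w)_i\ge\exp(w_i-1)\ge w_i$, proving the first inequality.

For the second, the logarithm of the left side minus that of the right side, in coordinate $i$, is

$$\frac{1-\|v\|_2^2}{10H}+\mu_h\|v-w\|_2^2+\varepsilon\,[\psi(v_i)-\psi(w_i)].$$

Put $y=v_i(1-v_i)$ and $d=|v_i-w_i|$. Then $1-\|v\|_2^2\ge y\ge4y^2$. Taylor's theorem gives $|\psi(v_i)-\psi(w_i)|\le6yd+3d^2$. Since $\mu_h-3\varepsilon\ge1/10$, the difference is at least

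$$\frac{4y^2}{10H}+\frac{d^2}{10}-6\varepsilon yd=\frac1{10}\Big(\frac{2y}{\sqrt H}-d\Big)^2\ge0.$$

**Step 2: the rule.** For $x\ge0$, let $\Phi_s(x)=\min_{\pi'}x\cdot z(s)$. This function is continuous, nonnegative, monotone, and positively homogeneous. It depends only on the sub-MDP at $s$. At each state with $h$ stages left, we maintain

$$w\cdot e(s)\le\Phi_s(T_h(w))\qquad\text{for every probability vector }w.\tag{12}$$

Both sides vanish after termination. Consider a state with $h+1$ stages left whose successors satisfy (12). By (5) and $T_h(w)\ge w$, every comparator satisfies

$$\min_aw\cdot e(s,a)\le\mathbb E_{\pi'}\big[w\cdot g(s,a)+T_h(w)\cdot z(s')\big]\le T_h(w)\cdot z(s).$$

Hence $\min_aw\cdot e(s,a)\le\Phi_s(T_h(w))$.

Now let $v$ be any random probability vector with mean $w$. By (11) and Jensen's inequality, $\mathbb E\Phi_s(T_{h+1}(v))\ge\Phi_s(T_h(w))$. Therefore

$$\min_a\mathbb E\big[v\cdot e(s,a)-\Phi_s(T_{h+1}(v))\big]\le0$$

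for every law of $v$. The minimax theorem gives one action distribution that satisfies (12) with $h+1$ in place of $h$. Choose the one of least Euclidean norm. This defines a forward-looking rule.

**Step 3: the ratio.** If $w$ is the $i$th vertex, then $T_H(w)$ equals $1$ in coordinate $i$ and $\exp(-\varepsilon)$ elsewhere. Averaging (12) over initial states gives

$$c_H(\sigma)\le1+(K-1)\exp(-\varepsilon)\le K-\frac{K-1}{16\sqrt H},$$

where we used $1-\exp(-\varepsilon)\ge\varepsilon/(1+\varepsilon)$. □

# B Related literature

## B.1 Closest earlier results

**Regret for imperfect critics.** Objective (2), its relaxations, and the twin-critic selector are due to Anonymous (2027). Wang et al. (2026) study a regret formulation for RLHF that decomposes over prompts. We measure the cost of such a decomposition when one reward parameter is shared across states and stages.

**Local approximation of a global maximum.** Christodoulou et al. (2010) prove the tight ratio $(K+1)/2$ for task-independent fractional scheduling on $K$ machines. Critics correspond to machines and initial states to tasks. The case $H=1$ of Proposition 3 is essentially their two-machine result, and $p_1$ is their inverse-square allocation. The fixed-critic guarantee follows the midpoint arguments cited in Section 1. We know of no earlier horizon-dependent lower bounds for these classes of rules.

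**Regret in planning.** Regan & Boutilier (2010) optimize episode regret globally under reward ambiguity. Rigter et al. (2021) give a regret recursion that is exact for independent uncertainties and use options for coupled ones. Engelen et al. (2026) prove hardness results for robust regret. Our lower bounds concern the information available at a state and allow unlimited computation.

## B.2 Additional connections

**Dynamic consistency.** Minimax regret is known to be dynamically inconsistent (Hayashi, 2009; Halpern & Leung, 2016). Hammond (1988) derives expected utility from consistency across decision trees. Proposition 2 is a quantitative money-pump argument in this tradition. Kleinberg & Oren (2014) use worst-case cost ratios to measure a different inconsistency, caused by present bias.

**Borrowed tools.** The distribution in Appendix A.5 is a form of inverse-gap weighting (Abe & Long, 1999). The dual description of Minkowski asymmetry in Appendix A.6 appears, as a measure of storable information, in Matsumoto & Kimura (2018).
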